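# The largest improvement at the origin by minimax estimators of a normal variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of a multivariate normal distribution with unknown mean is estimated under quadratic loss. We study the largest risk reduction that a minimax estimator can guarantee when the mean is zero. Stein's truncated estimator never attains this optimum, but it always attains more than a third of it. When the dimension and the degrees of freedom are both large, the optimum exceeds Stein's reduction by between 3% and 7%. Exactly one equivariant estimator attains the optimum. It is analytic, and it is generalized Bayes for a discrete prior on the noncentrality parameter.

## 1 Introduction

Suppose that we observe $X\sim N_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, where $n,p\ge1$ and both parameters are unknown. An estimator $\delta$ of $\sigma^2$ has risk $R(\theta,\sigma,\delta)=E(\delta/\sigma^2-1)^2$. The minimax value $2/(n+2)$ is the constant risk of $\delta_0=S/(n+2)$. Put $Z=\|X\|^2/S$ and $\lambda=\|\theta\|^2/\sigma^2$. We call $\delta_\phi=\phi(Z)S$ equivariant; its risk depends only on $\lambda$. Stein (1964) proved that $\delta_0$ is dominated by the estimator $\delta^{ST}$ given by

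$$\phi^{ST}(Z)=\min\left(\frac1{n+2},\frac{1+Z}{n+p+2}\right).$$

The smooth estimator of Brewster and Zidek (1974) also dominates $\delta_0$, but gains nothing at $\lambda=0$. Maruyama (1998) constructed analytic minimax estimators $\delta^V_\alpha$, $\alpha>1$, which do gain there and which tend to $\delta^{ST}$ as $\alpha\to\infty$.

We ask how much further this gain can be pushed. For an arbitrary estimator define

$$G(\delta)=\frac2{n+2}-\sup_\sigma R(0,\sigma,\delta),\qquad G^{ST}=G(\delta^{ST}),\qquad G^*=\sup\{G(\delta):\delta\text{ is minimax}\}.$$

Thus $G(\delta_\alpha^V)\to G^{ST}$. It is elementary that no equivariant estimator with $\delta_\phi\le\delta_0$ gains more than $G^{ST}$. The estimators above satisfy this restriction. Those of Ghosh (1994), Maruyama and Strawderman (2006) and Maruyama (2026), the last for entropy loss, also shrink the best affine equivariant estimator.

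The closest earlier work is Rukhin (1987), who studied the size of the improvement by minimax shrinkage estimators when $p=1$. Rukhin (1992) related the asymptotic risk to the estimation of a positive normal mean, and Hansen (2015) obtained an efficiency bound for a subclass of minimax estimators of a mean vector. We know of no earlier bound on $G^*$ apart from $2/(n+2)-2/(n+p+2)$, which ignores minimaxity.

In this paper we show that, for all $n$ and $p$,

$$G^{ST}<G^*\le\gamma_{n,p}G^{ST}<3G^{ST},$$

where $\gamma_{n,p}$ is given in closed form. For all sufficiently large $\min(n,p)$ we show that

$$1.03\,G^{ST}<G^*<1.07\,G^{ST}.$$

The upper bounds assume neither equivariance nor shrinkage, and the lower bounds come from an explicit estimator. So the limit of Maruyama's class is not optimal at the origin, even asymptotically, but for large $n$ and $p$ it is close to optimal. Finally we describe the equivariant estimator that attains $G^*$.

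## 2 Main results

We begin with a version of the Hunt–Stein reduction.

**Lemma 2.1.** *For every minimax $\delta$ there is a minimax $\delta_\phi$ with $G(\delta_\phi)\ge G(\delta)$.*

*Proof.* Let $\bar R(\lambda)$ be the supremum of the risk of $\delta$ over the parameters with noncentrality $\lambda$. By Jensen's inequality, averaging $\delta$ over orthogonal transformations of $X$ does not increase $\bar R$. So we may suppose that $\delta=\psi(Z,\log S)S$. Put $\phi_N(z)=(2N)^{-1}\int_{-N}^N\psi(z,u)\,du$. Integrating the risk over $|\log\sigma^2|\le N+K$ and using Jensen's inequality again, we get, at $\sigma=1$,

$$E_\lambda\left[1\{|\log S|\le K,\ |\log Z|\le K\}\,(\phi_N(Z)S-1)^2\right]\le(1+K/N)\bar R(\lambda).$$

Hence a subsequence of $\phi_N$ converges to some $\phi$, weakly in $L^2$ on every compact subset of $(0,\infty)$. The left side is weakly lower semicontinuous. Letting $N\to\infty$ and then $K\to\infty$ shows that the risk of $\delta_\phi$ is at most $\bar R(\lambda)$ for every $\lambda$. □

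Next we express the risk in a convenient coordinate. Let

$$a=\frac p2,\quad b=\frac n2+1,\quad m=a+b,\quad \kappa=\frac{ab}m,\quad \epsilon=\frac{\sqrt\kappa}a,\quad \beta=\frac{\sqrt\kappa}b .$$

Note that $\epsilon^2<1/a$ and $\beta^2<1/b$. Put $y=\sqrt\kappa\log(bz/a)$ and $w=z/(1+z)$, so that $y=0$ is Stein's truncation point. Primes denote derivatives in $y$, and for any function $u$ we write $\tilde u=u+\beta u'$. For $j=0,1,\dots$, the functions

$$h_j(y)=\frac{w^{a+j}(1-w)^b}{\sqrt\kappa\,B(a+j,b)},\qquad \tilde h_j(y)=\frac{(m+j)(1-w)}b\,h_j(y)$$

are probability densities in $y$. We write $h=h_0$ and $x=-h'/h=(mw-a)/\sqrt\kappa$. The density $h$ is unimodal with mode $0$, and direct calculation gives

$$x'=(1+\epsilon x)(1-\beta x),\qquad x(0)=0,\qquad \frac{h_j}{h}=\frac{(m)_j}{(a)_j}w^j, \tag{2.1}$$

$$\frac{h(y+u)}{h(y)}=e^{au/\sqrt\kappa}\left\{1+w\,(e^{u/\sqrt\kappa}-1)\right\}^{-m}. \tag{2.2}$$

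Here $(a)_j=a(a+1)\cdots(a+j-1)$. Let $h^\lambda$ be the average of $h_j$ when $j$ is Poisson with mean $\lambda/2$.

Take $\sigma=1$. Given the Poisson index $j$ of $\|X\|^2$, the variables $\|X\|^2+S\sim\chi^2_{2(m+j-1)}$ and $Z/(1+Z)\sim\mathrm{Beta}(a+j,b-1)$ are independent. The conditional risk of $\delta_\phi$ is therefore

$$1+4(b-1)\int(b\phi^2\tilde h_j-\phi h_j)\,dy .$$

Write $\phi(z)=\{1-\beta g(y)\}/(n+2)$ and $C=(b-1)\beta^2/b$. The conditional risk is then $2/(n+2)-CD_j(g)$, and the risk is $2/(n+2)-CD(\lambda,g)$, where

$$D_j(g)=\int(2gh_j'-g^2\tilde h_j)\,dy,\qquad D(\lambda,g)=\int\{2g(h^\lambda)'-g^2\tilde h^\lambda\}\,dy. \tag{2.3}$$

Minimaxity means that $D(\lambda,g)\ge0$ for all $\lambda$.

For $\tilde u>0$, put $\Psi[u]=(u')^2/\tilde u$ and $I(u)=\int\Psi[u]\,dy$. Then

$$2gu'-g^2\tilde u\le\Psi[u],\quad\text{with equality exactly when }g=u'/\tilde u. \tag{2.4}$$

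Since risks are nonnegative, $I(h_j)$ is bounded in $j$. By (2.4) and Tonelli's theorem, the integrals in (2.3) may therefore be interchanged with averages over $j$.

The maximizer of $D_0$ is the decreasing function $g_0=h'/\tilde h=-x/(1-\beta x)$. It corresponds to $(S+\|X\|^2)/(n+p+2)$, whose risk at $\lambda=0$ is $1/m$. Hence

$$I(h)=\frac b{b-1},\qquad \int\frac{h^2}{\tilde h}\,dy=1+\beta^2I(h)<\infty. \tag{2.5}$$

Stein's estimator corresponds to $g^{ST}=g_01_{(-\infty,0]}$. Put

$$D^{ST}=G^{ST}/C=\int_{-\infty}^0\Psi[h]\,dy,\qquad D^*=G^*/C .$$

As $h'<0$ for $y>0$, every $g\ge0$ has $D_0(g)\le D^{ST}$. This is the elementary bound mentioned in Section 1.

Our upper bounds use the restricted Bayes method of Hodges and Lehmann (1952) and Bickel (1983), with a cutoff of the prior as in Blyth (1951). Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

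**Lemma 2.2.** *Let $\mu_0$ be a finite measure on $[0,\infty)$ with $\mu_0\{0\}=1$, and let $c,t>0$. Put*

$$\mu(du)=\mu_0(du)+c1_{\{u>t\}}du,\qquad \mu_N(du)=\mu_0(du)+ce^{-(u-t)/N}1_{\{u>t\}}du .$$

*Then $D^*\le I(h*\mu_N)$ for all $N\ge1$, and $\limsup_N I(h*\mu_N)\le I(h*\mu)$. The second assertion also holds with $(h,\beta)$ replaced by $(\varphi,0)$.*

*Proof.* Let $u\ge0$ and $\tau=e^{u/\sqrt\kappa}$. If $\lambda\sim(\tau-1)\chi^2_p$, the Poisson index has probabilities $(a)_j\tau^{-a}(1-1/\tau)^j/j!$. By (2.1) and (2.2), the average of $h^\lambda$ is then $h(\cdot-u)$. Thus $h*\mu_N=\int h^\lambda\,\pi(d\lambda)$ for a finite measure $\pi$ with $\pi\{0\}=1$. For minimax $g$, (2.4) gives

$$D_0(g)\le\int D(\lambda,g)\,\pi(d\lambda)\le I(h*\mu_N).$$

Lemma 2.1 now gives the first assertion.

For the second, put $H=h*\mu$, $H_N=h*\mu_N$ and $K_N=h*(\mu_N-\mu_0)$. Then $H_N'=H'-K_N/N$ and $\tilde H_N\uparrow\tilde H$. By the Cauchy–Schwarz inequality,

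$$\Psi[H_N]\le\Psi[h]*\mu_N,\qquad \int\frac{K_N^2}{\tilde H_N}\,dy\le cN\int\frac{h^2}{\tilde h}\,dy. \tag{2.6}$$

Taking $N=1$ shows that $\int (H')^2/\tilde H_1\,dy<\infty$. By Minkowski's inequality and dominated convergence,

$$I(H_N)^{1/2}\le\left(\int\frac{(H')^2}{\tilde H_N}\,dy\right)^{1/2}+O(N^{-1/2})\longrightarrow I(H)^{1/2}.$$

The same argument applies to $(\varphi,0)$. □

The first theorem holds for every sample size. Its proof bounds the slope of a mixture in terms of its height. For the normal kernel, bounds of this kind appear in Hamilton (1993) and Jiang and Zhang (2009).

**Theorem 2.1.** *Let $w_1$ be the larger root of $(mw-a)^2=mw(1-w)$, and put*

$$\gamma_{n,p}=\frac{m^{2m}B(a,b)}{a^{2a}b^{2b}}\,(mw_1-a)\,w_1^a(1-w_1)^b .$$

*Then $G^*\le\gamma_{n,p}G^{ST}$ and $\gamma_{n,p}<3$ for all $n,p\ge1$.*

*Proof.* The function $-h'$ is largest at the point $t>0$ where $x^2=x'$, that is, where $w=w_1$. Put $c=-h'(t)/h(0)$ and $\gamma=c/h(0)$. Substitution shows that $\gamma=\gamma_{n,p}$. Apply Lemma 2.2 with $\mu_0$ the unit mass at $0$. It gives $D^*\le I(H)$, where

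$$H(y)=(h*\mu)(y)=h(y)+c\int_{-\infty}^{y-t}h(u)\,du .$$

We first show that $H$ is monotone. By (2.2), $H'/h=-x+c\,h(y-t)/h(y)$ is a convex function of $w$. It has a double zero at $w_1$, because

$$H'(t)=h'(t)+ch(0)=0,\qquad H''(t)=h''(t)+ch'(0)=0 .$$

Hence $H'\ge0$, and $H$ increases from $0$ to $c$.

Now fix $y$. Define $\bar y$ by requiring that $w(\bar y)$ be the mean of $w(y-v)$ under the probability measure $h(y-v)\mu(dv)/H(y)$. Since $h'/h$ is affine in $w$,

$$H'(y)/H(y)=h'(\bar y)/h(\bar y).$$

In particular $\bar y\le0$. Since (2.2) is convex in $w$, Jensen's inequality gives

$$H(y+u)/H(y)\ge h(\bar y+u)/h(\bar y)\quad\text{for all }u .$$

Taking $u=-\bar y$ and using $H\le c$, we obtain $h(\bar y)\ge H(y)/\gamma$.

For $0<\ell\le h(0)$, let $Q(\ell)$ be the value of $g_0$ at the point of $(-\infty,0]$ where $h=\ell$. Then $Q$ is decreasing, and

$$D^{ST}=\int_{-\infty}^0g_0h'\,dy=\int_0^{h(0)}Q(\ell)\,d\ell .$$

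We have shown that $H'(y)/\tilde H(y)=Q(h(\bar y))\le Q(H(y)/\gamma)$. Therefore

$$I(H)\le\int Q(H/\gamma)H'\,dy=\int_0^cQ(\ell/\gamma)\,d\ell=\gamma D^{ST}.$$

It remains to bound $\gamma$. For $y>0$, (2.1) and $\epsilon^2<2$ give

$$\frac{-h'(y)}{h(0)}=x\exp\left(-\int_0^x\frac{u\,du}{(1+\epsilon u)(1-\beta u)}\right)\le x(1+\sqrt2x)^{1/2}e^{-x/\sqrt2}.$$

The right side is at most $(2+\sqrt3)e^{-(1+\sqrt3)/2}<0.953$. Stirling's bounds give

$$1/h(0)<\sqrt{2\pi}\,e^{1/(12a)+1/(12b)}\le\sqrt{2\pi}\,e^{2/9}<3.131 .$$

The product of these two bounds is less than $3$. □

We record what happens as $\min(n,p)\to\infty$, with no condition on $p/n$. Then $\epsilon,\beta\to0$, so $x(y)\to y$ locally uniformly by (2.1). Stirling's formula gives $h(0)\to\varphi(0)$. Consequently

$$h\to\varphi,\qquad h'\to\varphi',\qquad \Psi[h]\to y^2\varphi \tag{2.7}$$

locally uniformly. The $L^1$ norms of the left sides are $1$, $2h(0)$ and $b/(b-1)$, and these converge to the norms of the limits. By Scheffé's lemma, (2.7) also holds in $L^1$. In particular $D^{ST}\to1/2$.

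Now we construct an estimator with a larger gain than Stein's. Oscillating corrections of a truncated estimator were used by Shao and Strawderman (1996) for a positive normal mean. Here two steps suffice. Let $\delta^+$ correspond to

$$g^+=g^{ST}-A_11_{(0,1]}+A_21_{(1,2]},\qquad A_1,A_2>0 .$$

Thus $\delta^+$ agrees with $\delta^{ST}$, except that it equals $(1+\beta A_1)\delta_0$ when $0<y\le1$ and $(1-\beta A_2)\delta_0$ when $1<y\le2$.

**Theorem 2.2.** *For all $n,p\ge1$, there are $A_1,A_2$ such that $\delta^+$ is minimax and $G(\delta^+)>G^{ST}$. If $\min(n,p)$ is sufficiently large, the choice $A_1=0.09$, $A_2=0.027$ is minimax and gives $G(\delta^+)>1.03\,G^{ST}$.*

*Proof.* We show that $D_j(g^+)\ge0$ for every $j$. Put $s=j\epsilon$ and $v=\epsilon^{-1}\log(1+\epsilon x)$, which is increasing in $y$. Since $w=(a/m)(1+\epsilon x)$, the function $k=h_j/h_j(0)$ equals $e^{sv}h/h(0)$. By (2.3),

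$$\frac{D_j(g^+)}{h_j(0)}=\Sigma_j+2A_1-2(A_1+A_2)k(1)+2A_2k(2)-A_1^2\int_0^1\tilde k-A_2^2\int_1^2\tilde k, \tag{2.8}$$

where

$$\Sigma_j=\int_{-\infty}^0\{(2g_0-\beta g_0^2)k'-g_0^2k\}\,dy .$$

For $y<0$ we have $0<\beta g_0<1$ and $k'/k\ge h'/h$. So the integrand of $\Sigma_j$ is at least $k\Psi[h]/h>0$. Using $k\le e^{sv}$ and $\beta<1$ in (2.8), we get

$$\frac{D_j(g^+)}{h_j(0)}\ge2A_2\left\{\frac{h(2)}{h(0)}-A_2\right\}e^{sv(2)}-2(A_1+A_2+A_1^2)e^{sv(1)}. \tag{2.9}$$

Also,

$$D_0(g^+)-D^{ST}=2A_1\{h(0)-h(1)\}-2A_2\{h(1)-h(2)\}-A_1^2\int_0^1\tilde h-A_2^2\int_1^2\tilde h. \tag{2.10}$$

First fix $n$ and $p$. Fix the ratio $A_2/A_1$ below $\{h(0)-h(1)\}/\{h(1)-h(2)\}$. For all small $A_1$, (2.10) is positive, and (2.9) is positive for $j\ge j_0$, where $j_0$ does not depend on $A_1$. For the finitely many $j<j_0$, (2.8) tends to $\Sigma_j>0$ as $A_1\to0$. This proves the first assertion.

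Next take $A_1=0.09$ and $A_2=0.027$. Suppose that $D_j(g^+)<0$ along a sequence of triples $(n,p,j)$ with $\min(n,p)\to\infty$. Since $h(2)/h(0)\to e^{-2}>A_2$ and $v(2)-v(1)\to1$, (2.9) shows that $s$ stays bounded. Pass to a subsequence on which it converges, and denote the limit also by $s$. Then $k\to k_s=e^{sy-y^2/2}$ and $k'\to k_s'$ locally uniformly. By Fatou's lemma, the substitution $\xi=y^2/2-sy$ and Jensen's inequality,

$$\liminf\Sigma_j\ge\int_{-\infty}^0(y^2-2sy)k_s\,dy=\int_0^\infty\frac{2\xi e^{-\xi}}{\sqrt{s^2+2\xi}}\,d\xi\ge\frac2{\sqrt{s^2+4}} .$$

Put $q=k_s(1)=e^{s-1/2}$, so that $k_s(2)=q^2/e$. On a unit interval $\log k_s$ exceeds its chord by at most $1/8$. Hence $\int_i^{i+1}k_s\le0.57\{k_s(i)+k_s(i+1)\}$. The lower limit of (2.8) is therefore at least

$$\frac2{\sqrt{s^2+4}}+\left(0.175-0.2391q+0.0197q^2\right).$$

The quadratic is always greater than $-0.551$, and for $s\le3$ the first term exceeds $0.554$. For $s\ge3$ we have $q>12.18$, and the quadratic is positive. This is a contradiction, so $\delta^+$ is minimax for large $\min(n,p)$.

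Finally, (2.10) converges to

$$0.18\{\varphi(0)-\varphi(1)\}-0.054\{\varphi(1)-\varphi(2)\}-0.09^2\{\Phi(1)-\tfrac12\}-0.027^2\{\Phi(2)-\Phi(1)\}>0.0152,$$

while $D^{ST}\to1/2$. □

The next theorem shows that little more is possible.

**Theorem 2.3.** *If $\min(n,p)$ is sufficiently large, then $G^*<1.07\,G^{ST}$. Moreover, if $n$ is sufficiently large, then for every $p\ge1$ and every minimax $\delta$,*

$$\sup_\sigma R(0,\sigma,\delta)\ge0.93\,R(0,1,\delta^{ST}).$$

*Proof.* In Lemma 2.2, let $\mu_0$ have masses $1$ at $0$ and $0.7$ at $2.2$, and take $c=0.4$ and $t=3.1$. Fix $N$. By (2.7), $\Psi[h*\mu_N]$ converges locally in measure to its normal counterpart. By (2.6) it is dominated by $\Psi[h]*\mu_N$, which converges in $L^1$. Hence $I(h*\mu_N)$ converges to the corresponding quantity for $(\varphi,0)$. Letting $N\to\infty$, we obtain

$$\limsup D^*\le\int\frac{(H')^2}H\,dy,\qquad H(y)=\varphi(y)+0.7\,\varphi(y-2.2)+0.4\,\Phi(y-3.1).$$

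We show that this integral is less than $0.534$.

On the negative half-line, integration by parts gives

$$\int_{-\infty}^0\frac{(H')^2}H\,dy=\int_{-\infty}^0(2-y^2)H\,dy+\int_{-\infty}^0\frac{(H'+yH)^2}H\,dy .$$

The first integral on the right is at most

$$\tfrac12+0.7\{2.2\,\varphi(2.2)-3.84\,\Phi(-2.2)\}+0.8\{\varphi(3.1)-3.1\,\Phi(-3.1)\}<0.5176 .$$

For $y\le0$,

$$0\le H'+yH\le1.54\,\varphi(y-2.2)+0.4\,\varphi(y-3.1)\le1.58\,\varphi(y-2.2).$$

Since $H\ge\varphi$, the second integral is at most $1.58^2e^{4.84}\Phi(-4.4)<0.0018$.

On the positive half-line write $H'=-e_1-0.7e_2+0.4e_3$, where

$$e_1=y\varphi(y),\qquad e_2=(y-2.2)\varphi(y-2.2),\qquad e_3=\varphi(y-3.1).$$

The integrals of their products are evaluated in terms of $\Phi$ by the identity

$$2\pi\varphi(y-u)\varphi(y-v)=e^{-(u-v)^2/4}e^{-\{y-(u+v)/2\}^2}.$$

To four decimal places,

$$\left(2\pi\int_0^\infty e_ie_j\,dy\right)_{i,j}=\begin{pmatrix}0.4431&-0.4017&0.2492\\-0.4017&0.8767&0.6517\\0.2492&0.6517&1.7724\end{pmatrix}.$$

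Allowing for rounding, $\int_0^\infty(H')^2dy<0.0299/(2\pi)<0.0048$.

The values of $H$ at $0,1,2,3,4$ are $0.424$, $0.385$, $0.382$, $0.391$, $0.382$ to three places. By the Cauchy–Schwarz inequality, $H>0.38-\sqrt{0.0024}>0.33$ on $[0,4.5]$. For $y\ge4.5$ we have $H>0.4\,\Phi(1.4)>0.33$. Altogether,

$$\int\frac{(H')^2}H\,dy<0.5176+0.0018+\frac{0.0048}{0.33}<0.534 .$$

Since $D^{ST}\to1/2$, we conclude that $\limsup G^*/G^{ST}\le1.068$.

For the second assertion it is enough to consider sequences with $n\to\infty$ along which $p$ is bounded or tends to infinity. If $p$ is bounded, then $G^*\le1/b-1/m=o(1/b)$, and the assertion follows. If $p\to\infty$, then $C\le1/b$ gives

$$\limsup\frac{G^*-G^{ST}}{1/b-G^{ST}}\le\limsup\frac{D^*-D^{ST}}{1-D^{ST}}\le0.068 .$$

As $1/b-G^{ST}=R(0,1,\delta^{ST})$, the proof is complete. □

Maruyama (1998) sought estimators which are analytic and do well at the origin. The optimal estimator turns out to be analytic automatically. Write ${}_1F_1(m;a;u)=\sum_j(m)_ju^j/\{(a)_jj!\}$.

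**Theorem 2.4.** *For all $n,p\ge1$ there is an equivariant minimax estimator $\delta^*=\phi^*(Z)S$ with $G(\delta^*)=G^*$. It is unique up to null sets, and hence admissible among equivariant estimators. There are points $0=\lambda_0<\lambda_1<\cdots\to\infty$ and weights $\pi_i>0$ such that*

$$\phi^*(z)=\frac{1+z}{n+p+2}\;\frac{\sum_i\pi_ie^{-\lambda_i/2}\,{}_1F_1(m;a;\lambda_iw/2)}{\sum_i\pi_ie^{-\lambda_i/2}\,{}_1F_1(m+1;a;\lambda_iw/2)}. \tag{2.11}$$

*Thus $\phi^*$ is analytic on $[0,\infty)$, and $\delta^*$ is generalized Bayes when $\lambda$ has masses $\pi_i$, the direction of $\theta$ is uniform, and $\sigma$ has density $1/\sigma$. The risk of $\delta^*$ equals $2/(n+2)$ at every $\lambda_i$ with $i\ge1$, and $\phi^*>1/(n+2)$ on some interval.*

*Proof.* By (2.1),

$$\frac{h^\lambda}h=e^{-\lambda/2}{}_1F_1(m;a;\lambda w/2),\qquad\frac{\tilde h^\lambda}{\tilde h}=e^{-\lambda/2}{}_1F_1(m+1;a;\lambda w/2). \tag{2.12}$$

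These ratios are entire in $\lambda$, and are bounded for $0\le w\le1$ and bounded $\lambda$. Let $\mathcal H=L^2(\tilde h\,dy)$, the set of $g$ with finite risk at the origin. Use (2.5) and $\beta(h^\lambda)'=\tilde h^\lambda-h^\lambda$ in (2.3). It follows that $D(\lambda,g)$ is entire in $\lambda$, concave in $g\in\mathcal H$, and continuous in $g$ locally uniformly in $\lambda$.

The minimax functions therefore form a nonempty closed convex set $\mathcal M\subset\mathcal H$. Since $D_0(g)=I(h)-\|g-g_0\|^2$, the unique maximizer $g^*$ of $D_0$ on $\mathcal M$ is the projection of $g_0$. By Lemma 2.1 it attains $G^*$. An equivariant estimator dominating it would be another maximizer, so none exists.

Let $g_L$ be the projection of $g_0$ on

$$\mathcal M_L=\{g:D(\lambda,g)\ge0\text{ for }0\le\lambda\le L\}.$$

These closed convex sets decrease to $\mathcal M$, so $g_L\to g^*$ in $\mathcal H$.

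For real $t$, consider the step function $u_t=\eta_t1_{(-\infty,t]}$ with $\eta_t=\{\beta+1/h(t)\}^{-1}$. It gives an estimator of the type introduced by Brown (1968). Since $h_j/h$ is increasing, $\int_{-\infty}^th_j\le h_j(t)/h(t)$. Hence $D_j(u_t)\ge\eta_th_j(t)$, and

$$D(\lambda,u_t)\ge\eta_th^\lambda(t)>0. \tag{2.13}$$

So the constraint defining $\mathcal M_L$, which takes values in $C[0,L]$, is strictly feasible. The Lagrange multiplier theorem for convex programs (Luenberger 1969, Section 8.3) then gives a finite measure $\nu_L$ on $[0,L]$ with two properties:

- $g_L$ maximizes $D_0(g)+\int D(\lambda,g)\,\nu_L(d\lambda)$ over $\mathcal H$;
- $\int D(\lambda,g_L)\,\nu_L(d\lambda)=0$.

By (2.4), $g_L=H_L'/\tilde H_L$ with $H_L=h+\int h^\lambda\nu_L(d\lambda)$. Comparing $g_L$ with $u_t$ and using (2.13), we find that

$$\eta_tH_L(t)\le D_0(g_L)\le I(h)\quad\text{for all }L\text{ and }t. \tag{2.14}$$

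In particular, a subsequence of $\nu_L$ converges vaguely on $[0,\infty)$ to a measure $\nu$.

For $y<t$, both $h_j(y)/h_j(t)$ and $\tilde h_j(y)/h_j(t)$ tend to $0$ as $j\to\infty$. Hence $h^\lambda(y)/h^\lambda(t)$ and $\tilde h^\lambda(y)/h^\lambda(t)$ tend to $0$ as $\lambda\to\infty$. Together with (2.14), this shows that $H_L$ and $\tilde H_L$ converge pointwise to the finite functions $\int h^\lambda d\pi$ and $\int\tilde h^\lambda d\pi$, where $\pi$ is $\nu$ plus a unit mass at $0$. Since $1-\beta g_L=H_L/\tilde H_L$, we have almost everywhere

$$\phi^*=\frac1{n+2}\,\frac{\int h^\lambda\,\pi(d\lambda)}{\int\tilde h^\lambda\,\pi(d\lambda)} .$$

By (2.12), this is (2.11) with integrals in place of sums. Its numerator and denominator are power series in $w$ with nonnegative coefficients, convergent for $w<1$. Hence $\phi^*$ is analytic. Integrating the Poisson expansion of the likelihood term by term against $d\sigma/\sigma$ identifies $\phi^*(Z)S$ with the generalized Bayes estimator $E(\sigma^{-2}\mid X,S)/E(\sigma^{-4}\mid X,S)$.

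The function $D(\lambda,g_L)$ is nonnegative on $[0,L]$, vanishes $\nu_L$-almost everywhere, and converges locally uniformly to $D(\lambda,g^*)$. Therefore $D(\lambda,g^*)=0$ on the support of $\nu$. This function is entire and positive at $0$, so the support excludes $0$ and has no finite accumulation point.

If the support were finite, (2.11) would give $\phi^*(z)\ge c(1+z)$ for some $c>0$. Then $\delta^*\ge c\|X\|^2$ would have unbounded risk. So the support is an infinite sequence tending to infinity.

Finally, $D_0(g^*)>D^{ST}$ by Theorem 2.2, so $g^*$ is negative on some interval. □

**Remark 2.1** The bound of Theorem 2.1 is informative in small samples. Integrating the identity

$$\frac{b-1}b\Psi[h]=h+\kappa^{-1/2}\left\{(b-1)h-bh^2/\tilde h\right\}'$$

gives $G^{ST}=\beta^2\{\int_{-\infty}^0h\,dy-h(0)/\sqrt\kappa\}$. In the case $n=4$, $p=10$ plotted by Maruyama (1998), we get $G^{ST}\approx0.04036$ and $\gamma_{4,10}\approx1.439$. At the origin $\delta_0$ has risk $0.333$ and $\delta^{ST}$ has risk $0.293$. Every minimax estimator has $\sup_\sigma R(0,\sigma,\delta)>0.275$, although the value $0.125$ is attainable without minimaxity.

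**Remark 2.2** The estimator $\delta^*$ does not dominate $\delta^{ST}$: its risk returns to the minimax value at each $\lambda_i$, $i\ge1$, whereas Stein's is always smaller. We have not determined whether $\delta^*$ is admissible among all estimators. The constants $3$, $1.03$ and $1.07$ are not claimed to be sharp, and the limiting arguments in Theorems 2.2 and 2.3 give no explicit threshold for the sample size.
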